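# The finite-width edge of chaos to all orders and for general weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep random network of width $N$, the logarithm of the squared distance between two nearby inputs performs a random walk, and the edge of chaos is where its drift vanishes. Caesar computed the drift and variance to order $1/N$ by a formal expansion, valid when the signal settles in far fewer than $N$ layers. We prove an expansion to every order in $1/N$ for all cumulants of the walk, and for all real moments of the distance uniformly in the depth. It holds for symmetric sub-Gaussian weights with a bounded density and for orthogonal weights. For orthogonal weights we find a different first-order coefficient from the one proposed, by about the amount previously left unexplained in simulations. For independent weights the drift contains a kurtosis term, which can reverse the shift of the edge. For Gaussian tanh networks we also find the drift up to the end of the critical line, where the expansion fails and an explicit piecewise linear term appears.

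## I. Introduction

A perturbation of the input of a deep random network is stretched or contracted in every layer. At infinite width its squared size changes by a fixed factor $\chi_1$, and the line $\chi_1=1$ in the plane of weight and bias variances is the edge of chaos [1,2]. At finite width the factor is random. Caesar [3] found that its logarithm has drift $\ln\chi_1+a_1/N$ and long-run variance $b_1/N$, and deduced a shift of the edge of order $1/N$.

That calculation was checked against simulations but has no error bound, and it leaves three questions. Which weight distributions does it cover? Even for orthogonal weights the simulations in [3] fall 13 to 18% below its theory. How fast does the mean distance grow? This rate is only estimated there. And what happens near the end of the critical line, where the signal settles too slowly for the expansion to apply?

The closest rigorous results concern scale-free activations or fixed depth. Hanin and Nica [4] proved a log-normal law for linear and ReLU networks with general symmetric weights. Kogler, Schwarz and Kittle [5] proved a law of large numbers and a central limit theorem for leaky ReLU networks. For general activations and Gaussian weights, Hanin [6] obtained expansions in $1/N$ with error constants that depend on the depth, building on [7]. Perturbative recursions for orthogonal networks are given in [8,9].

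We answer the three questions for smooth saturating activations. Theorem 1 gives every order, every cumulant and every real moment, for independent and for orthogonal weights. Theorem 2 removes the settling condition for the drift of Gaussian tanh networks. The results are stated in Sec. III and proved in the Supplemental Material (SM) below.

## II. Model

### A. Networks and mean-field quantities

A layer maps $h\in\mathbb R^N$ to $h^+=\phi(z)$, where $z=Wh+b$ and $\phi$ acts on each coordinate. Layers are independent. The biases are independent $\mathcal N(0,\sigma_b^2)$ variables with $\sigma_b>0$, independent of $W$. The weights are of one of two kinds, with $\sigma_w>0$.

- **(I)** $W_{ij}=\sigma_ww_{ij}/\sqrt N$. The $w_{ij}$ are independent copies of a symmetric sub-Gaussian variable $w$ with variance one and a bounded density. Its cumulants are $\kappa_j$, so $\kappa_4=\mathbb Ew^4-3$.
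- **(O)** $W/\sigma_w$ is a Haar orthogonal matrix.

We assume that $\phi$ is smooth, that it and all its derivatives are bounded, and that $\phi'(z)\ge ce^{-Cz^2}$ for some $c,C>0$. For $z\sim\mathcal N(0,q)$ put

$$V=\mathbb E\phi^2,\quad P=\mathbb E\phi'^2,\quad V_4=\mathbb E\phi^4,\quad P_4=\mathbb E\phi'^4,\quad \Gamma=\mathbb E\phi^2\phi'^2 .$$

The variance map is $F(q)=\sigma_w^2V(q)+\sigma_b^2$. Primes on $V,P,F$ are derivatives in $q$. Our stability hypothesis is the following.

**(H)** Every orbit of $F$ in $[\sigma_b^2,\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2]$ converges to the same point $q^*$, and $F'(q^*)^2<\min(1,\chi_1)$, where $\chi_1=\sigma_w^2P(q^*)$.

For tanh and erf, (H) holds for all $\sigma_w,\sigma_b>0$ (SM, Sec. S1).

### B. Finite width: the walk as a Markov chain

Write $\langle\cdot\rangle$ for the average over the $N$ neurons. Let $u$ be the direction of an infinitesimal perturbation of $h$, normalised by $\langle u^2\rangle=1$. The state $S=(h,u)$, with $|h_i|\le\|\phi\|_\infty$, evolves by

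$$\eta=Wu/\sigma_w,\qquad B=\langle\phi'(z)^2\eta^2\rangle,\qquad S^+=\big(\phi(z),\ \phi'(z)\eta/\sqrt B\big).$$

The logarithm of the squared distance changes by $s=\ln(\sigma_w^2B)$. The sum $X_\ell$ of the first $\ell$ steps is the walk of [3], and $e^{X_\ell}$ is the factor by which the squared distance has grown.

## III. Results

### A. Cumulants and moments to all orders

With all averages taken at $q^*$, put $p=P'/P$ and

$$\psi_1=\frac{p}{1-F'},\qquad \psi_2=\frac{P''/P-p^2+\psi_1F''}{1-F'^2},\qquad \psi_3=\frac{2p}{1-F'^2/\chi_1}.$$

Define

$$a_1^G=-\frac12\Big(\frac{3P_4}{P^2}-1\Big)+\frac12\psi_2\sigma_w^4(V_4-V^2)+\psi_3\sigma_w^2\frac\Gamma P,$$

$$b_1^G=\frac{3P_4}{P^2}-1+2\psi_1\sigma_w^2\Big(\frac\Gamma P-V\Big)+\psi_1^2\sigma_w^4(V_4-V^2),$$

$$c_1=p\,\sigma_w^2\frac\Gamma P+\frac{\sigma_w^4V_4}{6}\Big(\frac{P''}{P}+\psi_1F''\Big).$$

The coefficient $a_1^G$ is that of Eq. (9) of [3], with the stationary moments written out.

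**Theorem 1.** *Assume (H), with weights (I) or (O). There are polynomials $\Lambda_1(t),\Lambda_2(t),\dots$, depending smoothly on $(\sigma_w,\sigma_b)$, such that*

$$\Lambda^{[m]}(t)=t\ln\chi_1+\sum_{n=1}^m\frac{\Lambda_n(t)}{N^n}$$

*has the following properties.*

*(a) For every $m\geq1$ and $t_0>0$ there are $C,N_0$ such that, for all $N\ge N_0$, all real $|t|\le t_0$, every initial state and every depth $\ell$,*

$$\big|\ln\mathbb Ee^{tX_\ell}-\ell\Lambda^{[m]}(t)\big|\le C\big(1+\ell N^{-m-1}\big).\tag{1}$$

*(b) For large $N$, the $j$th cumulant of $X_\ell$, divided by $\ell$, converges as $\ell\to\infty$ to a limit $K_j$ independent of the initial state. For all $j,m\geq1$,*

$$K_j=\partial_t^j\Lambda^{[m]}(0)+O(N^{-m-1}).\tag{2}$$

*With $\mu_d=K_1$ and $\sigma_d^2=K_2$, we have $X_\ell/\ell\to\mu_d$ almost surely and $(X_\ell-\ell\mu_d)/\sqrt\ell\to\mathcal N(0,\sigma_d^2)$ in law.*

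*(c) $\Lambda_1(t)=a_1t+\frac12b_1t^2$, where*

$$\text{(I):}\qquad a_1=a_1^G+\kappa_4c_1,\qquad b_1=b_1^G,\tag{3}$$

$$\text{(O):}\qquad a_1=a_1^G+1-\psi_2\sigma_w^4V^2-\psi_3\sigma_w^2V,\qquad b_1=b_1^G-2-2\psi_1^2\sigma_w^4V^2.\tag{4}$$

*All constants are locally uniform in $(\sigma_w,\sigma_b)$.*

The higher $\Lambda_n$ are given by the recursion (S6). Taking $m=1$ and Gaussian weights proves the main formula of [3] with errors $O(N^{-2})$. Applying (b) to the $N$ coordinate directions shows that $\mu_d$ is twice the top Lyapunov exponent of the Jacobian.

### B. The shift of the edge

**Corollary.** *Fix $\sigma_b$ and a point of the mean-field edge at which (H) holds and $\partial_{\sigma_w^2}\ln\chi_1>0$. There are numbers $d_1,d_2,\dots$ such that, for every $m$ and large $N$, in a fixed neighbourhood of this point the drift is negative below and positive above a window*

$$\Delta\sigma_w^2=\sum_{n=1}^m\frac{d_n}{N^n}+O(N^{-m-1}),\qquad d_1=\frac{-a_1}{\partial_{\sigma_w^2}\ln\chi_1}.$$

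*Proof.* Apply the implicit function theorem to $\ln\chi_1+\sum_{n\le m}\epsilon^n\Lambda_n'(0)=0$ at $\epsilon=0$, put $\epsilon=1/N$, and use (2). ∎

The table gives the coefficients for tanh at $\sigma_b^2=0.05$, where $q^*\approx0.570$ and $\sigma_w^2\approx1.761$. They come from numerical quadrature and are not used in the proofs.

| weights | $a_1$ | $b_1$ | $d_1$ | $a_1+b_1/2$ |
|---|---|---|---|---|
| Gaussian | −1.68 | 3.99 | 7.9 | 0.32 |
| uniform | −1.69 | 3.99 | 7.9 | 0.31 |
| orthogonal | −0.42 | 1.21 | 2.0 | 0.19 |

For orthogonal weights, [3] predicts $a_1=-0.51$ at this point. Equation (4) can be rewritten as

$$a_1=-\frac32\Big(\frac{P_4}{P^2}-1\Big)+\frac12\psi_2\sigma_w^4(V_4-3V^2)+\psi_3\sigma_w^2\Big(\frac\Gamma P-V\Big).$$

The first term alone equals $-0.51$. The other two reduce the magnitude by 18%, in line with the deficit reported in [3]. They also give the factor of four measured there between the Gaussian and orthogonal shifts.

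In [4] the fourth moment of the weights enters at first order only through the first layer. In Eq. (3) it enters through every layer. The effect is small in the table, but it can change the sign of the shift. At small $q^*$ on the tanh edge,

$$a_1^G\to-1,\qquad c_1=\tfrac83q^{*2}+O(q^{*3}),\qquad \partial_{\sigma_w^2}\ln\chi_1=2q^*+O(q^{*2})\tag{5}$$

(SM, Sec. S5). Fix such a $q^*$, and let $w$ be a mixture of two centred Gaussians with $\kappa_4>-a_1^G/c_1$. Then $a_1>0$, so the edge of a typical network moves to a *smaller* weight variance.

### C. Typical and mean growth

At $t=1$, Eq. (1) shows that the mean squared distance grows at the rate

$$\ln\chi_1+\frac{a_1+b_1/2}{N}+O(N^{-2}).$$

So the log-normal estimate of [3] is exact at first order, and the non-Gaussian tails of the walk contribute only from order $N^{-2}$. More generally, the argument of the Corollary gives the $t$th moment its own edge, with $a_1+tb_1/2$ in place of $a_1$.

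### D. The end of the critical line

For tanh the mean-field edge is $\sigma_w^2=1/P(q^*)$, $\sigma_b^2=q^*-V(q^*)/P(q^*)$. As $q^*\to0$ we have $1-F'\sim2q^*$, and Theorem 1 is not uniform. The calculation in [3] assumes $N(1-F')\gg1$. The next result needs no such assumption.

**Theorem 2.** *Let $\phi=\tanh$, with Gaussian weights, on the mean-field edge. For every $\bar q<\infty$,*

$$\lim_{N\to\infty}\ \sup_{0<q^*\le\bar q}\big|N\mu_d-a_1^G-\tau\big(N(1-F')\big)\big|=0,$$

*where*

$$\tau(\alpha)=\begin{cases}\alpha,&0\le\alpha\le1,\\3-2\alpha,&1\le\alpha\le3/2,\\0,&\alpha\ge3/2.\end{cases}$$

The first-order formula therefore holds down to $N(1-F')=3/2$, and fails at every fixed positive value below it. At $N(1-F')=1$ the drift of order $1/N$ vanishes.

## IV. Discussion

The drift of order $1/N$ depends on the weight ensemble, while for independent weights the variance at that order does not. The proof of Theorem 1 rests on two facts. One layer spreads any perturbation over the neurons, whatever its past. And the mean-field dynamics forgets its initial state exponentially fast. Together they give an approximate eigenfunction of the transfer operator with an error that is uniform over all states.

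Correctors of this kind are classical in small-noise expansions of Lyapunov exponents [10], and a related idea gives time-uniform bounds for mean-field particle systems [11]. The diffusion used for Theorem 2 is akin to the covariance equations of Li, Nica and Roy [12].

The series are asymptotic, and we do not claim that they converge. Both theorems concern infinitesimal distances and positive bias variance. Theorem 2 treats the drift only and gives no rate of convergence.

## Supplemental Material

Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$, the depth and the state. In Secs. S2–S6, $R$ denotes a bound $C\langle u^{2j}\rangle$, with $C$ and $j$ changing from line to line. A product of such bounds is bounded by another one.

### S1. Mean-field dynamics

*Hypothesis (H) for tanh and erf.* These functions are odd, increasing and concave on $[0,\infty)$. Hence $0<V'=\mathbb E[z\phi\phi']/q\le V/q$. So $F$ increases and $F(q)/q$ strictly decreases. The fixed point is therefore unique and globally attracting, and $0<F'(q^*)<1$. Also $V'=P+\mathbb E\phi\phi''\le P$, so $F'(q^*)\le\chi_1$. This proves (H).

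Now put $v=(A,k)=(\langle h^2\rangle,\langle hu\rangle)$, which lies in $\Omega=\{k^2\le A\le\|\phi\|_\infty^2\}$. Each pair $(z_i,\eta_i)$ has variances $Q=\sigma_w^2A+\sigma_b^2$ and $1$, and correlation $r=\sigma_wk/\sqrt Q$. Note that $1-r^2\ge\sigma_b^2/Q$.

Let $\mathbb E_v$ be the centred Gaussian expectation with this covariance. Integration by parts gives

$$\bar B(v):=\mathbb E_v\phi'^2\eta^2=P(Q)+2\sigma_w^2k^2P'(Q),\qquad \mathbb E_v\phi\phi'\eta=\sigma_wkV'(Q).$$

The mean-field map $Tv=\big(V(Q),\ \sigma_wkV'(Q)/\sqrt{\bar B}\big)$ is smooth near $\Omega$ and maps $\Omega$ into itself. It fixes the interior point $v^*=(V(q^*),0)$.

**Lemma 1.** *$T^nv-v^*$ and all its derivatives in $(v,\sigma_w,\sigma_b)$ tend to zero exponentially, uniformly near $\Omega$ and locally uniformly in the parameters.*

*Proof.* Along an orbit $v_n$ we have $Q_n\to q^*$ by (H).

The squared $L^2(\mathbb E_v)$ distance from $\phi'(z)\eta$ to the multiples of $\phi(z)$ is at least its squared distance to all functions of $z$, which is $P(Q)(1-r^2)$. The former is at most $\bar B(v)(1-r(Tv)^2)$. Therefore

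$$\bar B(v_n)(1-r_{n+1}^2)\ge P(Q_n)(1-r_n^2).$$

Multiplying these inequalities gives $\prod_{j<n}\bar B(v_j)\ge c\prod_{j<n}P(Q_j)$. Hence

$$k_n^2=k_0^2\prod_{j<n}\frac{\sigma_w^2V'(Q_j)^2}{\bar B(v_j)}\le C\prod_{j<n}\frac{F'(Q_j)^2}{\sigma_w^2P(Q_j)}\longrightarrow0 .$$

The Jacobian at $v^*$ is $\mathrm{diag}(F',F'/\sqrt{\chi_1})$, so $T$ contracts a ball around $v^*$. By compactness, a fixed iterate maps a neighbourhood of $\Omega$ into this ball, also for nearby parameters. Inside the ball, each derivative of $T^nv-v^*$ obeys a contracting linear recursion. By induction on the order of the derivative, its forcing is exponentially small. ∎

It follows that

$$\psi(v)=\sum_{n\ge0}\big[\ln(\sigma_w^2\bar B(T^nv))-\ln\chi_1\big]$$

is smooth near $\Omega$, and that

$$\psi-\psi\circ T=\ln(\sigma_w^2\bar B)-\ln\chi_1.\tag{S1}$$

### S2. Moment bounds

**Lemma 2.** *For every $n$ and $R$, $\ \sup_S\mathbb E[B^n+B^{-n}+R(S^+)\mid S]\le C$.*

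*Proof.* In both ensembles $z$ and $\eta$ are sub-Gaussian vectors, uniformly in $S$ and $N$. It therefore suffices to bound $\mathbb EB^{-n}$. We first show that $\mathbb P(B<c)$ decays faster than any power of $N$.

In case (I) the rows $(z_i,\eta_i)$ are independent and identically distributed. We have $\mathbb E\eta_i^2=1$ and $\mathbb E\eta_i^4\le C$, the $z_i$ are tight, and $\phi'$ is bounded below on compact sets. So $\mathbb E\phi'(z_i)^2\eta_i^2\ge2c$, and Rosenthal's inequality gives the claim.

In case (O), let $\gamma_i$ be independent standard Gaussians in $\mathbb R^2$. Put $\Theta=\langle\gamma\gamma^T\rangle^{-1/2}$ and $(e_{1i},e_{2i})^T=\Theta\gamma_i$. Then, in law,

$$\eta=e_1,\qquad z=\sigma_w(ke_1+k_\perp e_2)+b,\qquad k_\perp^2=A-k^2.\tag{S2}$$

The event $\|\Theta-I\|>1/2$ has exponentially small probability. Let $f$ be smooth with polynomially bounded derivatives. Off this event, Taylor expansion in $\Theta$ gives

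$$\langle f(z,\eta)\rangle=\sum_{|\alpha|\le j}(\Theta-I)^\alpha\langle f_\alpha(\gamma,b)\rangle+O(N^{-(j+1)/2})\tag{S3}$$

in every $L^n$. The $f_\alpha$ are smooth in $(k,k_\perp)$, and $\mathbb Ef_0=\mathbb E_vf$. In particular $\|\langle f\rangle-\mathbb E_vf\|_n\le CN^{-1/2}$. Since $\bar B$ is bounded below on $\Omega$, the claim follows.

It remains to control very small values of $B$. Suppose $B\le\epsilon$ with $N\epsilon$ small. Then each $i$ satisfies

$$|\eta_i|\le(N\epsilon)^{1/4}\quad\text{or}\quad z_i^2\ge c\ln(1/N\epsilon).$$

Among the first $2j$ indices, some $j$ satisfy the same alternative. Any $j$ coordinates of $\eta$ have joint density at most $C_jN^{j/2}$. In case (I) this holds because some $|u_i|\ge1$, and in case (O) because $\eta$ is uniform on a sphere. Using also that $z$ is sub-Gaussian,

$$\mathbb P(B\le\epsilon)\le C_j(N^C\epsilon^c)^j,$$

with $c$ independent of $j$. Taking $j$ large gives $\mathbb EB^{-2n}\le N^{C_n}$. By Cauchy–Schwarz, the event $B<c$ contributes $o(1)$ to $\mathbb EB^{-n}$. ∎

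### S3. Expansion of one layer

Define the corrected step and its transfer operator by

$$Y=s-\ln\chi_1+\psi(v^+)-\psi(v),\qquad \mathcal Lg(S)=\mathbb E[e^{tY}g(S^+)\mid S].$$

By Lemma 2 and Cauchy–Schwarz, uniformly for $|t|\le t_0$,

$$c\le\mathcal L1\le C,\qquad \mathcal LR\le C.\tag{S4}$$

Let $\mathcal P$ be the set of polynomials in $t$ and in finitely many of the moments $M_{ab}=\langle h^au^b\rangle$, with coefficients smooth in $v$ near $\Omega$ and in the parameters. Each $g\in\mathcal P$ satisfies $|g|\le R$. Put

$$\bar M_{ab}(v)=\frac{\mathbb E_v[\phi^a(\phi'\eta)^b]}{\bar B^{b/2}},\qquad \mathcal A_0g(v)=g(Tv,\bar M(v)),\qquad g^*=\mathcal A_0g(v^*).$$

**Lemma 3.** *For $g\in\mathcal P$ there are $\mathcal A_ng\in\mathcal P$ such that, for every $m$,*

$$\mathcal Lg=\sum_{n=0}^mN^{-n}\mathcal A_ng+O(N^{-m-1}R).$$

*Proof in case (I).* Put $\mathcal D_j=\langle(\sigma_wh\,\partial_z+u\,\partial_\eta)^{2j}\rangle$, a differential operator whose coefficients are multiples of the $M_{ab}$. For smooth $f$ with polynomially bounded derivatives we claim that

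$$\mathbb Ef(z_1,\eta_1)=\mathbb E_v\Big[\exp\Big(\sum_{j\ge2}\frac{\kappa_{2j}\mathcal D_j}{(2j)!\,N^{j-1}}\Big)f\Big]+O(N^{-m-1}R),\tag{S5}$$

where the exponential is expanded and truncated at order $N^{-m}$.

We use Gaussian interpolation and the cumulant formula, as in [13]. The formula

$$\mathbb E[w\varphi(w)]=\sum_{i\le2m+2}\frac{\kappa_{i+1}}{i!}\,\mathbb E\varphi^{(i)}(w)$$

is exact for polynomials $\varphi$ of degree at most $2m+2$. In general, Taylor's theorem bounds its error through $\varphi^{(2m+3)}$ and the moments of $w$.

Replace each $w_{1i}$ by $\sqrt\theta\,w_{1i}+\sqrt{1-\theta}\,\zeta_i$, with independent standard Gaussians $\zeta_i$. On differentiating in $\theta$, the second-cumulant terms cancel and the odd cumulants vanish. Thus

$$\frac d{d\theta}\mathbb E_\theta f=\sum_{j=2}^{m+1}\frac{j\theta^{j-1}\kappa_{2j}}{(2j)!\,N^{j-1}}\,\mathbb E_\theta\mathcal D_jf+O\Big(N^{-m-2}\sum_i(1+|u_i|)^{2m+4}\Big).$$

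The moments in the error term are uniformly bounded because $|u_i|\le\sqrt N$. Integrating in $\theta$ and iterating proves (S5).

Now $e^{tY}g(S^+)=G(v,\langle\mathbf f\rangle)$, where $\mathbf f$ is a finite list of functions $\phi^a(\phi'\eta)^b$. The function $G$ is smooth in a fixed neighbourhood of the points $(v,\mathbb E_v\mathbf f)$.

Put $\Delta=\langle\mathbf f\rangle-\mathbb E_v\mathbf f$. Rosenthal's inequality and (S5) give $\|\Delta\|_n\le N^{-1/2}R$ for every $n$. By Markov's inequality, Lemma 2 and Cauchy–Schwarz, the event that $\langle\mathbf f\rangle$ leaves the neighbourhood contributes $O(N^{-m-1}R)$. Taylor's theorem then gives

$$\mathcal Lg=\sum_{|\alpha|\le2m+1}\frac{\partial^\alpha G(v,\mathbb E_v\mathbf f)}{\alpha!}\,\mathbb E\Delta^\alpha+O(N^{-m-1}R).$$

The rows are independent, so $\mathbb E\Delta^\alpha$ is a polynomial in $1/N$ and in single-row expectations. Expand the latter by (S5). Only $\alpha=0$ contributes at order $N^0$. By (S1), $Y=0$ when $\Delta=0$. Hence the leading term is $\mathcal A_0g$, and all coefficients are polynomial in $t$.

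*Proof in case (O).* By (S3) with $j=2m+1$, up to an error $O(N^{-m-1})$ the vector $\langle\mathbf f\rangle$ is a smooth function of finitely many averages of independent, identically distributed variables. At the means of these averages the function equals $\mathbb E_v\mathbf f$.

The same Taylor argument gives the expansion, with remainder $O(N^{-m-1})$ and coefficients smooth in $(k,k_\perp)$. They are even in $k_\perp$, by the symmetry $e_2\to-e_2$. A smooth function that is even in one variable is a smooth function of the square of that variable and of the others [14]. So the coefficients are smooth in $v$. ∎

### S4. Proof of Theorem 1(a)

For $f\in\mathcal P$, the equation $g-\mathcal A_0g=f-f^*$ has the solution

$$g=f-f^*+\sum_{n\ge0}\big[(\mathcal A_0f)\circ T^n-f^*\big],$$

which belongs to $\mathcal P$ by Lemma 1. Start from $g_0=\lambda_0=1$ and define recursively

$$f_n=\sum_{j=1}^n\mathcal A_jg_{n-j}-\sum_{j=1}^{n-1}\lambda_jg_{n-j},\qquad \lambda_n=f_n^*,\qquad g_n-\mathcal A_0g_n=f_n-\lambda_n.\tag{S6}$$

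Define $\Lambda_n$ by the formal identity $\ln\sum_{n\ge0}\lambda_nN^{-n}=\sum_{n\ge1}\Lambda_nN^{-n}$.

Let $g=\sum_{n\le m}g_nN^{-n}$ and $\lambda=\sum_{n\le m}\lambda_nN^{-n}$. Lemma 3 gives

$$|\mathcal Lg-\lambda g|\le N^{-m-1}R,\qquad |g-1|\le R/N.$$

These bounds are poor when $u$ is concentrated on a few neurons, but one more layer removes the factor $R$. For $\tilde g=\mathcal Lg$, positivity of $\mathcal L$ and (S4) give, at every state,

$$c\le\tilde g\le C,\qquad |\mathcal L\tilde g-\lambda\tilde g|\le CN^{-m-1}\tilde g.$$

Iterating,

$$c(\lambda-CN^{-m-1})^\ell\le\mathcal L^\ell1\le C(\lambda+CN^{-m-1})^\ell .$$

The corrected steps sum to $X_\ell-\ell\ln\chi_1+\psi(v_\ell)-\psi(v_0)$, and $\psi$ is bounded. This proves (1). ∎

### S5. Proof of Theorem 1(c) and Eq. (5)

Put $x=Q-q^*$. The function $\psi$ is even in $k$. Expanding (S1) at $v^*$ gives

$$\psi=\psi_1x+\tfrac12\psi_2x^2+\psi_3\sigma_w^2k^2+O(|v-v^*|^3).$$

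We need $\Lambda_1=(\mathcal A_11)^*$. At $v=v^*$, up to cubic terms in the fluctuations,

$$Y=\ln(B/P)+\psi_1x^++\tfrac12\psi_2(x^+)^2+\psi_3\sigma_w^2\langle\phi\phi'\eta\rangle^2/P,\qquad x^+=\sigma_w^2(\langle\phi^2\rangle-V).$$

The linear part of $Y$ is $\langle f\rangle-\mathbb E_{v^*}f$, where $f=\phi'^2\eta^2/P+\psi_1\sigma_w^2\phi^2$. Under $\mathbb E_{v^*}$ the variables $z$ and $\eta$ are independent.

*Case (I).* The coefficient of $t^2/2$ is $\operatorname{Var}f=b_1^G$. The quadratic terms of $Y$ contribute $a_1^G$ to the coefficient of $t$.

By (S5), the linear part contributes $\frac{\kappa_4}{24}\mathbb E_{v^*}\mathcal D_2f$, evaluated at $\bar M_{40}=V_4$ and $\bar M_{22}=\Gamma/P$. Only two terms of $\mathcal D_2$ survive. On Gaussian averages $\partial_z^2$ acts as $2\partial_q$, so

$$\mathbb E_{v^*}\mathcal D_2f=4\sigma_w^4V_4\Big(\frac{P''}P+\psi_1F''\Big)+24\sigma_w^2\frac\Gamma P\,p=24c_1.$$

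This proves (3).

*Case (O).* For Gaussian $W$, the pair $(Wh,Wu)/\sigma_w$ is invariant in law under rotations. Given its normalised Gram matrix $\Sigma$, a Gaussian layer is therefore an orthogonal layer started at $\hat v=(\Sigma_{11},\Sigma_{12}/\sqrt{\Sigma_{22}})$, with an additional step $\ln\Sigma_{22}$.

At $v^*$ the event $\hat v\notin\Omega$ has exponentially small probability, and is negligible by Lemma 2. Discarding it,

$$\mathcal L^G1(v^*)=\mathbb E\big[e^{t\hat Y}\mathcal L^O1(\hat v)\big]+O(N^{-2}),\qquad \hat Y=\ln\Sigma_{22}+\psi(\hat v).$$

Here $\Sigma$ is the sample covariance of $N$ independent $\mathcal N(0,\mathrm{diag}(V,1))$ vectors. Hence $\mathbb Ee^{t\hat Y}=1+(\hat at+\hat bt^2/2)/N+O(N^{-2})$, with

$$\hat a=-1+\psi_2\sigma_w^4V^2+\psi_3\sigma_w^2V,\qquad \hat b=2+2\psi_1^2\sigma_w^4V^2.$$

Also $\mathcal L^O1=1+\mathcal A_1^O1/N+O(N^{-2})$, with $\mathcal A_1^O1$ smooth. Thus $\Lambda_1^G=\Lambda_1^O+\hat at+\hat bt^2/2$, which is (4). ∎

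*Equation (5).* For tanh, Taylor expansion gives

$$V=q-2q^2+\tfrac{17}3q^3+\dots,\quad P=1-2q+7q^2+\dots,\quad V_4=3q^2-20q^3+\dots,\quad \Gamma=q-8q^2+\dots$$

On the edge, with $q=q^*$, it follows that

$$1-F'=2q-6q^2+\dots,\qquad p=-2+10q+\dots,\qquad F''=-4+26q+\dots$$

The two terms of $c_1$ are $-2q+18q^2$ and $2q-\frac{46}3q^2$, up to $O(q^3)$. The three terms of $a_1^G$ tend to $-1$, $1$ and $-1$. Finally $\partial_{\sigma_w^2}\ln\chi_1=\sigma_w^{-2}+\psi_1V=2q+O(q^2)$.

### S6. Proof of Theorem 1(b)

The error in (1) is smaller than any chosen power of $1/N$, so a polynomial mixing bound suffices. The overlap of two probability laws is the mass of their minimum.

**Lemma 4.** *After $n_0=\lceil C\ln N\rceil$ layers, the laws of the chain started from any two states have overlap at least $N^{-C}$.*

*Proof.* By Lemma 1, $U=\sum_{n\ge0}|T^nv-v^*|^2$ is smooth and comparable to $|v-v^*|^2$, and $U\circ T\le(1-c)U$. Lemma 3 at $t=0$ gives

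$$\mathbb E[U(v^+)\mid S]\le(1-c)U(v)+R/N.$$

With Lemma 2, after $C\ln N$ layers the state satisfies

$$|v-v^*|\le CN^{-1/2},\qquad \langle u^4\rangle\le C$$

with probability at least $1/2$. Call such a state good. It suffices to show that the laws of $(z,\eta)$ from any two good states have overlap at least $N^{-C}$.

In case (O), use the same $e_1,e_2$ in (S2) for both states. The two vectors $z$ are then Gaussian with covariance $\sigma_b^2I$, and their means are a bounded distance apart. The overlap is bounded below.

In case (I), let $\hat w$ be the characteristic function of $w$. It belongs to $L^2$, and

$$|\hat w(a)|\le e^{-c\min(a^2,1)},\qquad |\hat w(a)-e^{-a^2/2}|\le Ca^4.$$

One row has characteristic function $e^{-\sigma_b^2\xi_1^2/2}\prod_i\hat w(a_i)$, where $a_i=(\sigma_wh_i\xi_1+u_i\xi_2)/\sqrt N$. At a good state, $\sum a_i^2\asymp|\xi|^2$ and $\sum a_i^4\le C|\xi|^4/N$. By the Paley–Zygmund inequality, at least $cN$ indices have $|a_i|\ge c|\xi|/\sqrt N$.

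For $|\xi|\le\sqrt N$, telescoping the product shows that it differs from the Gaussian characteristic function by at most $C|\xi|^4e^{-c|\xi|^2}/N$.

For $|\xi|>\sqrt N$, keep two factors with $|u_i|\ge1/2$ and bound the product of the others by $Ce^{-cN}$. Integrate over $\xi_2$ by Cauchy–Schwarz, and then over $\xi_1$ using the bias factor. This region contributes at most $C\sqrt Ne^{-cN}$.

By Fourier inversion, the density of one row is uniformly within $C/N$ of the Gaussian density with the same covariance. Both have sub-Gaussian tails. Their $L^1$ distance, and hence their squared Hellinger distance, is therefore at most $C\ln N/N$.

The Gaussian densities for two good states have squared Hellinger distance at most $C/N$. So the Hellinger affinity of the two $N$-fold products is at least $(1-C\ln N/N)^N\ge N^{-C'}$. The overlap is at least half the square of the affinity. ∎

We now apply Nagaev's spectral method [15] to $\mathcal T_tg=\mathbb E[e^{ts}g(S^+)\mid S]$, acting on bounded functions. By Lemma 2 this family is analytic for complex $|t|<1$, and $\|\mathcal T_t-\mathcal T_0\|\le C|t|$.

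Lemma 4 gives a unique stationary law. If $\Pi$ is averaging over this law, then $\|\mathcal T_0^n-\Pi\|\le4(1-\epsilon)^n$ with $\epsilon=N^{-C}$. The resolvent of $\mathcal T_0$ is therefore bounded by $C/\epsilon$ on

$$\{\zeta:\ |\zeta|\ge1-\epsilon/2,\ |\zeta-1|\ge\epsilon/4\}.$$

By a Neumann series this remains true of $\mathcal T_t$ on a disc $|t|\le N^{-J}$, for some fixed $J$. On this disc $\mathcal T_t$ has one simple eigenvalue $e^{\Lambda(t)}$ within $\epsilon/4$ of $1$. Its projection $\Pi_t$ is analytic and close to $\Pi$, and the rest of the spectrum lies in $|\zeta|<1-\epsilon/2$. Thus, uniformly on the disc,

$$\mathbb Ee^{tX_\ell}=e^{\ell\Lambda(t)}\big(\Pi_t1(S_0)+o(1)\big)\qquad(\ell\to\infty).$$

Cauchy's formula gives $K_j=\Lambda^{(j)}(0)$. Imaginary $t$ gives the central limit theorem. Real $t$, with Chernoff's bound and Borel–Cantelli, gives the strong law.

For any $n$, the function $\Lambda-\Lambda^{[n]}$ is bounded on the disc. By (1) it is $O(N^{-n-1})$ on the real diameter. A $j$th finite difference with step $\delta\ll N^{-J}$, together with Cauchy's estimate, gives

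$$\big|\partial_t^j(\Lambda-\Lambda^{[n]})(0)\big|\le C\big(\delta^{-j}N^{-n-1}+\delta N^{J(j+1)}\big).$$

Choose $\delta=N^{-J(j+1)-m-1}$, and then $n$ large. This proves (2). ∎

### S7. Proof of Theorem 2

Write $q=q^*$. Theorem 1 covers $q$ bounded away from zero. Passing to subsequences, we may therefore assume that $q\to0$ and $2Nq\to\alpha\in[0,\infty]$. By (5), we must show that $N\mu_d\to-1+\tau(\alpha)$. On the edge,

$$\sigma_w^2=1+2q+O(q^2),\qquad \sigma_b^2=\tfrac43q^3+O(q^4),\qquad Q\in[\sigma_b^2,2].$$

For Gaussian weights, $(Q,r)$ is a Markov chain. At fixed $N$ and $q$, the covariance of a row stays in a compact set of positive definite matrices. Doeblin's condition thus holds, and $\mu_d$ is the stationary mean of $s$. Unconditional expectations below are stationary.

**One layer.** Write $z=\sqrt Q\zeta$ and $\eta=r\zeta+\sqrt{1-r^2}\,\zeta'$, with independent standard Gaussian vectors $\zeta,\zeta'$. Put $\phi_Q(\zeta)=\tanh(\sqrt Q\zeta)/\sqrt Q$ and

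$$\omega=(\omega_1,\omega_2,B)=\big(\langle\phi_Q^2\rangle,\ \langle\phi_Q\phi_Q'\eta\rangle,\ \langle\phi_Q'^2\eta^2\rangle\big).$$

With $\nu=V(Q)/Q$, its conditional mean is

$$\bar\omega=(\nu,\ rV',\ P+2Qr^2P')=\big(1-2Q,\ r(1-4Q),\ 1-2Q-4Qr^2\big)+O(Q^2).$$

Its covariance is $1/N$ times that of $(\zeta^2,\zeta\eta,\eta^2)$, up to $O(Q/N)$.

Since $|\phi_Q|\ge|\phi_2|$ and $\phi_Q'\ge\phi_2'$, the argument of Lemma 2 bounds the negative moments of $\omega_1$ and $B$ uniformly in $(Q,r)$. Let $G$ have derivatives of orders one to four that are polynomially bounded in $\omega_1^{\pm1}$, $\omega_2$ and $B^{\pm1}$. Taylor's theorem gives, uniformly in $(Q,r)$,

$$\mathbb E[G(\omega)\mid Q,r]=G(\bar\omega)+\tfrac12\operatorname{tr}\big(\nabla^2G(\bar\omega)\operatorname{Cov}\omega\big)+O(N^{-2}).\tag{S7}$$

The update is

$$Q^+=\tilde Qe^J,\qquad r^+=\tilde re^{-J/2},$$

where $\tilde Q=\sigma_w^2Q\omega_1$, $\tilde r=\omega_2/\sqrt{\omega_1B}$ and $J=\ln(1+\sigma_b^2/\tilde Q)\ge0$.

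On $[0,2]$ we have $\nu'\le-c$, $P'/P\le-c$ and $F'\ge c$. In particular $V\le Q-cQ^2$. So $\mathbb EQ=\mathbb EF(Q)$ gives $\mathbb EQ^2\le Cq\,\mathbb EQ+Cq^3$, and hence $\mathbb EQ^2\le Cq^2$. Applying (S7) to $\ln B$,

$$N\mu_d=N\,\mathbb E\ln\big(\sigma_w^2P(Q)\big)+N\,\mathbb E\ln\big(1+2Qr^2P'/P\big)-1+o(1).\tag{S8}$$

**A lower bound.** The quantity $NB(1-\tilde r^2)$ is the squared norm of the component of $\phi'(z)\eta$ orthogonal to $\phi(z)$. Anderson's inequality [16] says that shifting a centred Gaussian vector makes any seminorm stochastically larger. Given $\zeta$, the ratio $B(1-\tilde r^2)/(1-r^2)$ therefore dominates its value at $r=0$.

At $r=0$, the logarithm of this ratio has conditional mean $\ln P(Q)-2/N+O(Q/N+N^{-2})$, by the expansion (S7). The singularity at $\tilde r^2=1$ is harmless. Keeping only two coordinates bounds $NB(1-\tilde r^2)$ below by $\min_{i\le2}\phi'(z_i)^2$ times a squared standard Gaussian. So the logarithm has second moment $O(\ln^2N)$, while $\omega$ is far from $\bar\omega$ only with probability smaller than any power of $1/N$.

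Since $|r^+|\le|\tilde r|$ and $\ln(1-r^2)$ is stationary,

$$N\mu_d\ge N\,\mathbb E\ln\big(\sigma_w^2P(Q)\big)-2+o(1).\tag{S9}$$

**The case $\alpha<\infty$.** Put $y=NQ$. As $\mathbb Ey^2\le C$, we may assume that the law of $(y,r)$ converges to a law $\pi$ on $[0,\infty)\times[-1,1]$, with $y$ uniformly integrable. By (S8),

$$N\mu_d\to\alpha-1-2\mathbb E_\pi y-4\mathbb E_\pi yr^2.\tag{S10}$$

Let $f(\ln y,r)$ be smooth with bounded derivatives of positive order. Equation (S7) gives

$$N\,\mathbb E\big[f(\ln N\tilde Q,\tilde r)-f(\ln y,r)\big]=\mathbb E\,\mathcal Gf+o(1).$$

Here, with $\partial_1=\partial/\partial\ln y$,

$$\mathcal G=(\alpha-1-2y)\partial_1+\partial_1^2+r(1-r^2)\big(\partial_1-\tfrac12-2y\big)\partial_r+\tfrac12(1-r^2)^2\partial_r^2.$$

First take $f=\ln(y+\epsilon)$. The bias changes $f$ by at most $N\sigma_b^2/\epsilon=O(N^{-2})$, so stationarity gives

$$\mathbb E_\pi\Big[(\alpha-1-2y)\frac y{y+\epsilon}+\frac{\epsilon y}{(y+\epsilon)^2}\Big]=0.$$

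Letting $\epsilon\to0$ yields

$$2\mathbb E_\pi y=(\alpha-1)\,\pi(y>0).$$

If $\alpha\le1$, this forces $y=0$ almost surely. Then (S10) gives $N\mu_d\to\alpha-1$, as required.

Let $\alpha>1$. Taking $f=\ln y$ gives $N\mathbb EJ\to1-\alpha+2\mathbb E_\pi y$, which must be nonnegative. Consequently

$$\pi(y>0)=1,\qquad 2\mathbb E_\pi y=\alpha-1,\qquad N\mathbb EJ\to0.$$

The bias changes any of our test functions by at most $CJ$. Thus $\mathbb E_\pi\mathcal Gf=0$ for all of them.

On $|r|<1$, use the variable $L=-\ln(1-r^2)$, in which

$$\mathcal G=(\alpha-1-2y)\partial_1+(1-4yr^2)\partial_L+\partial_1^2+2r^2\partial_1\partial_L+2r^2\partial_L^2.$$

Let $\theta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty]$. The functions

$$\int_0^L\theta(l/n)\,dl\qquad\text{and}\qquad\theta(L/n)\sqrt n\,\tanh\big(\ln y/\sqrt n\big)$$

are admissible, because they do not depend on $r$ near $r=\pm1$. Letting $n\to\infty$, dominated convergence gives

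$$\mathbb E_\pi[1-4yr^2;\,|r|<1]=0,\qquad \mathbb E_\pi[\alpha-1-2y;\,|r|<1]=0.$$

The second identity then also holds on $|r|=1$. Therefore

$$4\mathbb E_\pi yr^2=\pi(|r|<1)+2(\alpha-1)\,\pi(|r|=1)\ge\min(1,2\alpha-2).$$

Conversely, $4\mathbb E_\pi yr^2\le4\mathbb E_\pi y=2\alpha-2$. Comparing (S9) with (S10) also gives $4\mathbb E_\pi yr^2\le1$. Hence

$$N\mu_d\to-\min(1,2\alpha-2)=-1+\tau(\alpha).$$

**The case $\alpha=\infty$.** Put $x=Q-q$ and $\beta=\sigma_b^2/(\sigma_w^2Q)\le1$. Write $F(Q)/Q=1-x\gamma(Q)$, where

$$\gamma(Q)=\sigma_w^2\,\frac{\nu(q)-\nu(Q)}{x}+\frac{\sigma_b^2}{qQ}\ge c.$$

For $\varphi(Q)=x^2/Q=Q-2q+q^2/Q$, the bounds $F'\ge c$ and $cQ\le F\le CQ$ give

$$\varphi(Q)-\varphi(F)=\gamma\big[x^2+qx(F-q)/F\big]\ge c\,x^2(1+q/Q).$$

By (S7), $\mathbb E[\varphi(Q^+)\mid Q]\le\varphi(F)+Cq^2/(NQ)$. Since $q^2/Q\le x^2/Q+2q$ and $Nq\to\infty$, stationarity gives

$$\mathbb E\big[x^2(1+q/Q)\big]\le Cq/N.\tag{S11}$$

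In particular $\mathbb E(1/Q)\le C/q$ and $\mathbb E\beta\le Cq^2$.

Next, (S7) gives $\mathbb E[\ln(Q^+/F)\mid Q]=-N^{-1}\big(1+O(Q+\beta+1/N)\big)$. Stationarity of $\ln Q$ therefore implies $N\mathbb E\ln(F/Q)\to1$. Using $\sigma_b^2\le Q$ and $\sigma_b^2\le Cq^3$, we also have

$$\ln(F/Q)=-\gamma(q)x+O\big(x^2(1+q/Q)\big),\qquad \gamma(q)\to2.$$

By (S11), $N\mathbb Ex\to-1/2$. Since $\sigma_w^2P(q)=1$ and $P'(q)/P(q)\to-2$,

$$N\,\mathbb E\ln\big(\sigma_w^2P(Q)\big)\to1.\tag{S12}$$

Now (S9) gives $\liminf N\mu_d\ge-1$, and then (S8) gives $\mathbb EQr^2\le C/N$. We use the elementary bounds

$$Q^2\le2qQ+4x^2,\qquad q^2/Q\le4Q+4x^2/Q,\qquad 2q\le Q+q^2/Q.$$

Together with (S11), they give

$$\mathbb E\big[r^2(Q^2+\beta)\big]=O(q/N),\qquad \mathbb Er^2=O\big(1/(Nq)\big)\to0.$$

Finally, apply (S7) to $(r^+)^2=\omega_2^2/[B(\omega_1+\beta)]$. Using $\bar B\le P$,

$$\mathbb E[(r^+)^2\mid Q,r]\ge r^2(1-4Q-CQ^2-C\beta)+\frac{1-C(|r|+Q+\beta+1/N)}N.$$

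Stationarity gives $\liminf4N\mathbb EQr^2\ge1$. Since $\ln(1+2Qr^2P'/P)\le-4Qr^2+CQ^2r^2$, Eqs. (S8) and (S12) give $\limsup N\mu_d\le-1$. Hence $N\mu_d\to-1$. ∎
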